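# On the number of gradient evaluations needed by an inexact proximal generalized alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds the total work spent on the first subproblem of the inexact proximal generalized alternating direction method of multipliers (ADMM) of Adona, Gonçalves and Melo, with no proximal term in the second subproblem. If the first objective has an $L$-Lipschitz gradient, solving every subproblem afresh costs about $\sqrt L\,K$ gradient evaluations in $K$ iterations. We show that every deterministic inner solver that sees the second objective only through the iterates needs $\Omega(\sqrt L\,K^{5/6})$ evaluations on some problem with a quadratic first objective, before the residual falls to order $1/K$. We also give upper bounds, for positive error tolerances and without counting linear algebra with the constraint matrix. For every quadratic first objective and every convex second one, $\mathcal O(K+\sqrt L\,K^{10/11})$ evaluations suffice, up to factors logarithmic in $L$ and in the target residual $\rho$. On each fixed problem whose first objective also has a Lipschitz Hessian, all but $\mathcal O(\sqrt K+\log(1/\rho))$ iterations can pass the relative error test with a single evaluation. The exact exponent, between $5/6$ and $10/11$, is left open.

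2000 Mathematics Subject Classification: 47H05, 49M27, 90C25, 90C60, 65K10.

Key words: generalized alternating direction method of multipliers, relative error criterion, inner iterations, oracle lower bound, error feedback.

## 1 Introduction

Consider the problem

$$\min\{f(x)+g(y):Ax+By=b\},\tag{1}$$

where $f$ and $g$ are convex functions on Euclidean spaces and $\nabla f$ is $L$-Lipschitz. An important case is the minimization of $f+g$, obtained with $A=-I$, $B=I$ and $b=0$. It includes the LASSO and $\ell_1$-regularized logistic regression.

In [1], Adona, Gonçalves and Melo proposed an inexact proximal generalized ADMM ($\mathcal G$-ADMM) for (1), whose first subproblem only has to pass a relative error test. They proved that a tolerance $\rho$ is reached in $\mathcal O(1/\rho^2)$ iterations in the pointwise sense and in $\mathcal O(1/\rho)$ iterations in the ergodic sense. These bounds count outer iterations. The advantage reported in their experiments, however, is a reduction of the *inner* iterations by 33% to 60%.

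This paper asks how far that reduction can go when the outer method is left unchanged. An accelerated gradient method passes the test in about $\sqrt L$ evaluations of $\nabla f$, which gives the product bound $\sqrt L\,K$ for $K$ iterations. A better solver could reuse past information and choose its errors. We take the second subproblem without a proximal term, as in the experiments of [1], and prove three results.

1. Every deterministic inner solver without direct access to $g$ needs $\Omega(\sqrt L\,K^{5/6})$ evaluations on some instance with quadratic $f$ and piecewise linear $g$. The instance has initial distance at most one, and its first $K$ residuals are $\Omega(1/K)$ (Theorem 3.1).
2. For quadratic $f$ and any convex $g$, $\mathcal O(K+\sqrt L\,K^{10/11})$ evaluations suffice, up to factors logarithmic in $L$ and $1/\rho$ (Theorem 4.2). Hence the product bound is not tight.
3. If $\nabla^2f$ is Lipschitz, a single evaluation suffices in all but $\mathcal O(\sqrt K+\log(1/\rho))$ iterations, with a constant polynomial in $L$ (Theorem 4.3). The term $\sqrt K$ is absent when $f$ is quadratic. This covers both test problems of [1].

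The last two results require positive tolerances. They do not count linear systems with $I+\beta^2A^*A$, which are trivial when $A=-I$.

**Previous related works.** The $\mathcal G$-ADMM is due to Eckstein and Bertsekas [7]. Relative error tests of the present type originate in [17] and were developed for the ADMM in [1, 8], among others. Total complexity is usually estimated by multiplying an outer bound by an inner one, as in [10]. The difficulty of estimating both loops together is noted in [2, Remark 2.8]. Linearized, sliding and preconditioned schemes [11, 12, 15] save evaluations by changing the outer method, whereas here every iteration must pass the original test.

Lower bounds are known for a single subproblem [6, 13], for arbitrary first-order methods [13, 16], and for the outer iterations of the exact ADMM [5]. They do not imply Theorem 3.1. Indeed, an accelerated proximal gradient method minimizes $f+g$ to objective accuracy $1/K$ with $\mathcal O(\sqrt{LK})$ evaluations [3], so the exponent $5/6$ is a cost of following the method. We know of no earlier lower bound of this kind, and of no earlier polynomial improvement of the product bound under this test.

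Our lower bound uses the chain quadratics of [13, 14] and a resisting oracle as in [4, 13]. Our upper bounds borrow the ideas of error feedback [18] and storage functions [19].

**Organization of the paper.** Section 2 states the method and the cost model. Section 3 proves the lower bound. Section 4 presents an inner solver and the two upper bounds, and Section 5 concludes. Two technical propositions are proved in the appendices.

## 2 Inner solvers for the inexact proximal $\mathcal G$-ADMM

The following is Algorithm 1 of [1] with $H=0$ and differentiable $f$.

**Algorithm 1 (Inexact proximal $\mathcal G$-ADMM)**

**Input:** $(x_0,y_0,\gamma_0)$, $\beta>0$, $\tau_1,\tau_2\in[0,1)$ and $\alpha\in(0,2-\tau_1)$. For $k=1,2,\ldots$:

1. Find $\tilde x_k$ such that the vectors
$$u_k=\beta(A\tilde x_k+By_{k-1}-b),\quad v_k=\nabla f(\tilde x_k)-A^*(\gamma_{k-1}-u_k),\quad e_k=\tilde x_k-x_{k-1}+\beta v_k$$
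satisfy
$$\|e_k\|^2\le\tau_1\|u_k\|^2+\tau_2\|\tilde x_k-x_{k-1}\|^2.\tag{2}$$
2. Let $y_k$ minimize $g(y)-\langle\gamma_{k-1},By\rangle+\frac1{2\beta}\|\alpha u_k+\beta B(y-y_{k-1})\|^2$.
3. Set $x_k=x_{k-1}-\beta v_k$ and $\gamma_k=\gamma_{k-1}-\alpha u_k-\beta B(y_k-y_{k-1})$.

Steps 2 and 3 give $B^*\gamma_k\in\partial g(y_k)$ for $k\ge1$. The pointwise residual of [1] is

$$r_k=\big(v_k,\;B^*(\gamma_k-\gamma_{k-1}+u_k),\;A\tilde x_k+By_k-b\big),$$

and the ergodic residual $r_k^a$ is the mean of $r_1,\dots,r_k$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, step 2 always has a solution, and $B^*\gamma_0\in\partial g(y_0)$. Moreover, there is a triple $(x^*,y^*,\gamma^*)$ with $\nabla f(x^*)=A^*\gamma^*$, $B^*\gamma^*\in\partial g(y^*)$ and $Ax^*+By^*=b$.

The condition on $(y_0,\gamma_0)$ holds at the zero starting point used in the experiments of [1]. The initial distance $d_0$ of [1] is given by

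$$\beta d_0^2=\inf\Big\{\|x_0-x^*\|^2+\tfrac1\alpha\|\bar\gamma+\beta\bar y\|^2-2\beta\langle\bar y,\bar\gamma\rangle\Big\},\tag{3}$$

where $\bar\gamma=\gamma_0-\gamma^*$, $\bar y=B(y_0-y^*)$, and the infimum is over all such triples. Throughout, $C$ and the constants in $\mathcal O(\cdot)$ depend only on $\alpha,\beta,\tau_1,\tau_2,\|A\|$ and $\|B\|$.

**Definition 2.1.** *An inner solver is a deterministic procedure that carries out step 1. It knows the parameters, $L$, $A$, $B$, $b$ and all past iterates, and it has unlimited memory and computing power. It accesses $f$ through evaluations of $\nabla f$, one of which must be at the returned point $\tilde x_k$. It has no other access to $g$. Its cost is the number of evaluations.*

Set $F=\beta f$, $G_k=\nabla F(\tilde x_k)$ and $w_k=\gamma_k+\beta(By_k-b)$, so that $w_k=w_{k-1}-\alpha u_k$. Equip pairs $(x,w)$ with the norm $(\|x\|^2+\|w\|^2/\alpha)^{1/2}$, and define

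$$\zeta_k=(x_k,w_k),\quad \tilde\zeta_k=(\tilde x_k,w_{k-1}-u_k),\quad s_k=\zeta_{k-1}-\zeta_k=(\beta v_k,\alpha u_k),\quad t_k=\|\tilde\zeta_k-\zeta_{k-1}\|.$$

We write $e^k(x)$ and $s^k(x)$ for the values that $e_k$ and $s_k$ would take if $\tilde x_k=x$. The next result is proved in Appendix A. When all errors vanish, part (b) is the familiar monotonicity of the ADMM residuals (cf. [9]).

**Proposition 2.2.** *Under Assumption 1, the following hold:*

*a) $\|s^k(x)-s^k(x')\|\le\|e^k(x)-e^k(x')\|$ for all $x,x'$;*

*b) for $k\ge2$ and any choice of $\tilde x_k$, whether or not (2) holds,*

$$\alpha(\|u_k\|^2-\|u_{k-1}\|^2)\le2\langle\beta(v_k-v_{k-1})-(G_k-G_{k-1}),\,\tilde x_k-\tilde x_{k-1}\rangle,\tag{4}$$

$$\|s_k\|^2\le\|s_{k-1}\|^2+\|e_k-e_{k-1}\|^2;\tag{5}$$

*c) any two runs on the same instance, the second marked by primes, satisfy*

$$\sum_{k\le K}t_k^2\le C\Big(\|\zeta_0-\zeta_0'\|^2+\sum_{k\le K}(t_k')^2\Big);$$

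*d) $\|e_k\|+\|u_k\|\le Ct_k$, $\|r_k\|\le C\|s_k\|$ and $\sum_k\|s_k\|^2\le Cd_0^2$.*

## 3 A lower bound for all inner solvers

In the instance below, one coordinate acts as a clock. About every $m$ iterations, $g$ begins to pull a new chain of coordinates, which is hidden until then. Following a chain costs about $\sqrt{Lm}$ evaluations. Each chain slows the clock by about $m^{-2}$, so $K/m$ chains can be used when $m$ is of order $K^{1/3}$.

**Theorem 3.1.** *There are $c_0>0$ and $K_0$, depending only on $(\alpha,\beta,\tau_1,\tau_2)$, with the following property. For every $L\ge1$, every $K\ge K_0$ and every inner solver, there is an instance with $A=-I$, $B=I$, $b=0$, quadratic $f$ and piecewise linear $g$ that satisfies Assumption 1 with $(x_0,y_0,\gamma_0)=0$ and $d_0\le1$, and on which:*

*a) $\min\{\|r_k\|,\|r_k^a\|\}>c_0/K$ for every $k\le K$;*

*b) the first $K$ iterations cost at least $c_0\sqrt L\,K^{5/6}$ evaluations.*

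*Proof.* Replacing $f,g$ by $t^2f(\cdot/t),t^2g(\cdot/t)$ multiplies runs by $t$, preserves $L$, and maps inner solvers to inner solvers. It therefore suffices to find an instance with $d_0\le CK$ and residuals larger than $1/2$.

*Step 1: the instance.* Let $\ell\ge1$ be a constant, to be fixed in Step 5, and put

$$\mu=\frac{\alpha\beta}{\alpha+\beta^2},\quad m=\lceil(\ell^2K)^{1/3}\rceil,\quad J=\Big\lfloor\frac K{16m}\Big\rfloor,\quad n=\Big\lfloor\sqrt{\frac{Lm}{16\ell}}\Big\rfloor,\quad a=\frac\ell m,\quad T_i=4\mu mi.$$

For large $K$ we have $J,n\ge1$ and $Ja^2\le1/16$. The constants $C_1,C_2,C_3$ below do not depend on $\ell$.

Take orthonormal vectors $\phi_0$ and $\phi_{i,j}$ ($1\le i\le J$, $1\le j\le4n$) in $\mathbb R^{5Jn+1}$. Call the span of $\phi_{i,1},\dots,\phi_{i,4n}$ *chain $i$*. Let $\psi_i=n^{-1/2}\sum_{j\le n}\phi_{i,j}$ and $\bar\phi_i=(4n)^{-1/2}\sum_{j\le4n}\phi_{i,j}$, so that $\langle\psi_i,\bar\phi_i\rangle=1/2$. Define

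$$f(x)=-\langle\phi_0,x\rangle+\frac L8\sum_{i=1}^J\sum_{j=1}^{4n-1}\langle\phi_{i,j}-\phi_{i,j+1},x\rangle^2,$$

$$g(y)=\big[\langle\phi_0,y\rangle-2\mu K\big]_++a\sum_{i=1}^J\big[a(\langle\phi_0,y\rangle-T_i)-\langle\psi_i,y\rangle\big]_+.$$

On each chain, $\nabla^2f$ is $L/4$ times the Laplacian of a path. Its norm is at most $L$, its kernel is spanned by $\bar\phi_i$, and its other eigenvalues are at least $L\sin^2(\pi/(8n))\ge L/(16n^2)\ge a$.

We have $0\in\partial g(0)$. The triple $x^*=y^*=2\mu K\phi_0+4a\mu K\sum_i\bar\phi_i$, $\gamma^*=\phi_0$ satisfies Assumption 1, so $d_0\le CK$. Since $\gamma_k\in\partial g(y_k)$,

$$\gamma_k=\Big(\pi_{0,k}+a^2\sum_{i=1}^J\pi_{i,k}\Big)\phi_0-a\sum_{i=1}^J\pi_{i,k}\psi_i,\qquad\pi_{i,k}\in[0,1].$$

Here $\pi_{i,k}$ equals $0$ if the corresponding bracket in $g(y_k)$ has a negative argument, and $1$ if it has a positive one. In particular, $\|\gamma_k\|\le2$.

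*Step 2: estimates valid for every run.* Let $p_k=(\alpha x_k+\beta w_k)/(\alpha+\beta^2)$. The update rules give $p_0=0$ and

$$p_k=p_{k-1}-\mu\big(\nabla f(\tilde x_k)+\gamma_{k-1}\big),\tag{6}$$

$$(\alpha+\beta^2)(p_k-\tilde x_k)=-\alpha e_k+\beta\gamma_{k-1}+\beta(1-\alpha)u_k,\qquad\beta(y_k-\tilde x_k)=\gamma_{k-1}-\gamma_k+(1-\alpha)u_k.$$

Hence $\varepsilon_k:=\|p_k-\tilde x_k\|+\|p_k-y_k\|\le C(1+t_k)$.

Consider the run from the same point in which all errors are zero. By (5) and Proposition 2.2(a), it satisfies $\|s_k'\|\le\|s_1'\|\le\|s^1(0)\|+\|e^1(0)\|=2\beta$. Thus $t_k'\le C$, and Proposition 2.2(c) gives

$$\sum_{k=1}^K\varepsilon_k^2\le C_1K.\tag{7}$$

Let $\theta_k=\langle\phi_0,p_k\rangle$. By (6), $\theta_k\le\mu k$. For large $K$ and $k\le K$, it follows that $\langle\phi_0,y_k\rangle\le\mu K+\sqrt{C_1K}<2\mu K$, so $\pi_{0,k}=0$. Therefore

$$\mu/2\le\theta_k-\theta_{k-1}\le\mu\qquad(1\le k\le K).\tag{8}$$

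The first two blocks of $r_k$ add up to $\nabla f(\tilde x_k)+\gamma_k$, whose $\phi_0$-component is at most $-15/16$. The same bound holds for the averages. Thus $\|r_k\|$ and $\|r_k^a\|$ exceed $1/2$, which proves (a).

*Step 3: hiding the chains.* Fix $\phi_0$, and choose the other vectors while the solver runs. Each new vector is taken orthogonal to $\phi_0$, to the vectors already fixed, and to all query points so far. We maintain that all answers and iterates lie in the span of $\phi_0$, the fixed vectors and the query points. A chain is *closed* while none of its vectors is fixed.

At each query $x$, fix the next vector of every chain that is neither closed nor complete. Then $\nabla f(x)$ involves only fixed vectors.

In step 2 of Algorithm 1, $y_k$ minimizes $g(y)+\|\beta y-w_k\|^2/(2\beta)$, and $\langle\psi_i,w_k\rangle=0$ for every closed chain. So the numbers $\pi_{i,k}$ do not depend on the choices still to be made. Open chain $i$, by fixing its first $n$ vectors, when $\pi_{i,k}>0$ for the first time. At that moment $\beta\langle\psi_i,y_k\rangle=a\pi_{i,k}>0$, and the argument of the $i$th bracket is nonnegative. Hence

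$$\text{chain } i \text{ can be opened at iteration } k \text{ only if } \langle\phi_0,y_k\rangle>T_i.\tag{9}$$

We stop after $K$ iterations, or earlier if more than $Jn$ evaluations are requested, and then fix the remaining vectors. The dimension is large enough for all these choices, and the resulting instance reproduces the run. We will show that the cost is at least $Jn/2$, so we may assume that $K$ iterations were completed.

*Step 4: regular windows.* Let

$$I_i=\{k:T_i-\mu m\le\theta_k<T_i+3\mu m\}.$$

Let $I_i'$ and $I_i''$ be the parts of $I_i$ where $\theta_k-T_i$ lies in $[\mu m,2\mu m)$ and in $[2\mu m,3\mu m)$, respectively. By (8), the $I_i$ are disjoint intervals contained in $\{1,\dots,K\}$, with $|I_i|\le8m$ and $|I_i'|,|I_i''|\ge m$.

Call $i$ *regular* if chain $i$ is closed when $I_i$ begins and $\sum_{k\in I_i}\varepsilon_k^2\le C_2m$, where $C_2=128C_1$. By (7) and $K\le32mJ$, at most $J/4$ indices violate the second condition.

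If $i$ violates the first condition, then (9) gives an index $k$ with $\mu m<T_i-\theta_k\le\varepsilon_k$. A given $k$ serves at most $2\varepsilon_k^2/(\mu m)^2$ values of $i$. So there are at most $2C_1K/(\mu m)^2\le J/4$ such indices when $K$ is large. Hence at least $J/2$ indices are regular.

*Step 5: a regular window costs more than $n$ evaluations.* Suppose that $i$ is regular and that at most $n$ evaluations are made during $I_i$. Denote projection onto chain $i$ by a superscript $i$. Let $\Pi$ project onto the orthogonal complement of $\bar\phi_i$ in that chain.

Let $\varphi$ be a unit eigenvector of $\nabla^2f$ in the range of $\Pi$, with eigenvalue $\omega\ge a$. By (6),

$$(1+\mu\omega)\langle\varphi,p_k\rangle=\langle\varphi,p_{k-1}\rangle+\mu\omega Y_k,\qquad Y_k=\Big\langle\varphi,\;p_k-\tilde x_k+\frac a\omega\pi_{i,k-1}\psi_i\Big\rangle.$$

Convexity gives $(1+\mu\omega)\langle\varphi,p_k\rangle^2\le\langle\varphi,p_{k-1}\rangle^2+\mu\omega Y_k^2$. Since $p_k^i=0$ before $I_i$, summation yields $\sum_{I_i}\langle\varphi,p_k\rangle^2\le\sum_{I_i}Y_k^2$. Adding over an eigenbasis, we obtain

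$$\sum_{k\in I_i}\|\Pi p_k\|^2\le\sum_{k\in I_i}(2\varepsilon_k^2+2)\le(2C_2+16)m.$$

At most $2n$ vectors of chain $i$ are fixed by the end of $I_i$. Hence, for $k\in I_i$, the point $\tilde x_k$ is orthogonal to the second half of the chain. It follows that $\langle\bar\phi_i,\tilde x_k\rangle^2\le\|\tilde x_k^i\|^2/2$, and so $\|\tilde x_k^i\|\le\sqrt2\,(\|\Pi p_k\|+\varepsilon_k)$. Consequently,

$$\sum_{k\in I_i}\Big(\|p_k^i\|^2+(\|y_k^i\|+\varepsilon_k)^2\Big)\le C_3m.\tag{10}$$

Now fix $\ell$ so that $\mu^2\ell^2>16C_3$. If $k\in I_i'$ and $\pi_{i,k}<1$, then $\langle\psi_i,y_k\rangle\ge a(\mu m-\varepsilon_k)$, whence $\|y_k^i\|+\varepsilon_k\ge\mu\ell$. By (10), this happens for fewer than $m/2$ indices. Thus $\pi_{i,k}=1$ for at least $m/2$ indices of $I_i'$.

By (6), $\langle\bar\phi_i,p_k-p_{k-1}\rangle=\mu a\pi_{i,k-1}/2\ge0$. Therefore $\|p_k^i\|\ge\mu\ell/4$ for every $k\in I_i''$, which contradicts (10).

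The total cost is thus at least $Jn/2$. This is at least a constant times $K\sqrt{L/m}$, which is of order $\sqrt L\,K^{5/6}$. □

## 4 An inner solver with error feedback

In this section $\tau_1,\tau_2>0$, and Algorithm 1 stops as soon as $\|r_k\|\le\rho$. Put

$$W=I+\beta^2A^*A,\qquad\kappa=\|W\|+\beta L,\qquad\mathcal L=\log(2+d_0/\rho).$$

Then $e^k(x)=Wx+\nabla F(x)-c_k$, where $c_k=x_{k-1}+\beta A^*(\gamma_{k-1}-\beta(By_{k-1}-b))$ is known to the solver. Thus $e^k$ is the gradient of a $1$-strongly convex, $\kappa$-smooth function.

The solver does not try to make $e_k$ vanish. It steers $e_k$ along a slow, damped recursion, using a cheap *trial rule* to be specified later. Define

$$V(a,\delta)=\|a\|^2+\|\delta\|^2+\|a+\delta\|^2.$$

**Algorithm 2 (Inner solver)**

**Input:** $\Lambda\in[1,\kappa]$ and a trial rule. Set $\lambda=1/(200\Lambda)$ and $\epsilon=\sqrt{\min\{\tau_1/2,\tau_2\}}/20$. Iteration 1 is a restart.

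*Restart at iteration $k$.* Return a point $\tilde x_k$ with $\|e_k\|\le\epsilon\|s_k\|$. Set

$$k_0=k,\quad S=\|s_k\|,\quad\Theta=\lambda\epsilon S,\quad\vartheta=(200\kappa)^{-4}\Theta,\quad a_k=\delta_k=0.$$

*Iteration $k>k_0$.* Define

$$\hat e_k=e_{k-1}+\delta_{k-1}-\lambda(2\delta_{k-1}+a_{k-1}),$$

$$\xi(x)=e^k(x)-\hat e_k,\qquad\delta(x)=e^k(x)-e_{k-1},\qquad a(x)=\lambda(e^k(x)-e_{k_0}).$$

1. If $k>k_0+1$, compute the trial point $x^\circ$. It becomes the candidate if $V(a(x^\circ),\delta(x^\circ))\le\Theta^2$, and is *rejected* otherwise.
2. If there is no candidate yet, find $\bar x$ with $\|\xi(\bar x)\|\le\vartheta$, and take $\bar x-W^{-1}\xi(\bar x)$ as the candidate.
3. If the candidate $x$ satisfies $S/4\le\|s^k(x)\|\le2S$, return $\tilde x_k=x$ and set $(a_k,\delta_k)=(a(x),\delta(x))$. Otherwise discard it and restart at iteration $k$.

Restarts and executions of step 2 are called *accurate solves*. An *epoch* consists of a restart and the candidates computed before the next restart, and $S$ is its *level*. Within an epoch, quantities with index $k>k_0$ refer to the candidate, even if it is discarded.

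Put $\xi_k=\xi(\tilde x_k)$ and $\nu_k=\delta_k-\beta v_k$. Then $\nu_k=\tilde x_k-\tilde x_{k-1}$ for $k>k_0$. After step 2,

$$\xi_k=\nabla F(\tilde x_k)-\nabla F(\bar x),\qquad\|\tilde x_k-\bar x\|\le\vartheta,\qquad\|\xi_k\|\le\kappa\vartheta.\tag{11}$$

Given $\eta>0$ and positive definite matrices $R_k$, write

$$|x|_k^2=\langle R_k^{-1}x,x\rangle,\qquad\mathcal D_k=\|\nu_k-\nu_{k-1}\|^2+\langle R_k\nu_k,\nu_k\rangle+\eta S^2.$$

We say that an epoch is *$(\chi,\eta)$-dissipative* if there are such matrices for which every candidate satisfies:

(i) $\|R_k\|\le\chi$, $R_{k-1}\preceq(1+\lambda/12)R_k$, and $\langle G_k-G_{k-1},\nu_k\rangle\ge\langle R_k\nu_k,\nu_k\rangle-18\eta S^2$;

(ii) if it comes from step 1, then $(1+10\lambda)|\xi_k|_k^2\le\mathcal D_k$;

(iii) if it comes from step 2, then $|\xi_k|_k\le\kappa\vartheta$, and the rejected trial point, if any, satisfies $\|\xi(x^\circ)\|\le2\Lambda\sqrt{\chi\mathcal D_k}+\Theta/8$.

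Here $R_{k_0}:=R_{k_0+1}$. The following proposition is proved in Appendix B.

**Proposition 4.1.** *Under Assumption 1, Algorithm 2 has the following properties:*

*a) every returned point satisfies (2), and every candidate and every point $\bar x$ lies within $3S$ of $\tilde x_{k-1}$;*

*b) each accurate solve can be done with $\mathcal O(\sqrt\kappa\log2\kappa)$ evaluations;*

*c) let $1\le\chi\le2\kappa^2$ and $\varsigma\ge0$, and suppose that each epoch is $(\chi,\eta)$-dissipative for all $\eta\in(0,1]$ with $\eta\ge\varsigma S$. Then the first $K$ iterations contain $\mathcal O\big(\chi\Lambda^4(\mathcal L+\varsigma d_0\sqrt K)\big)$ accurate solves.*

We now give two trial rules. Both proofs use the elementary fact that, for positive definite $R$,

$$0\preceq Y\preceq cR\quad\Longrightarrow\quad YR^{-1}Y\preceq cY\preceq c^2R.\tag{12}$$

**Theorem 4.2.** *Suppose that Assumption 1 holds, $\tau_1,\tau_2>0$ and $f$ is quadratic. For each $K\ge1$, there is an inner solver whose cost in the first $K$ iterations, or until $\|r_k\|\le\rho$ if that occurs earlier, is*

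$$\mathcal O\Big(\big(K+\sqrt\kappa\,K^{10/11}\mathcal L\big)\log2\kappa\Big).$$

*Proof.* Let $P=\nabla^2F$ and $X=W^{-1}P$. The matrix $X$ is self-adjoint for the inner product defined by $W$, and its spectrum lies in $[0,\kappa]$. Hence $W\varphi(X)$ is symmetric for every real function $\varphi$, and it is monotone in $\varphi$.

Let $\mathcal T$ be the Chebyshev polynomial of the interval $[\Lambda,2\kappa]$, bounded by one there, of degree $n=\lceil\sqrt{2\kappa/\Lambda}\,\log4\kappa\rceil$. Define

$$q(t)=\Big(\frac{\mathcal T(t)}{\mathcal T(-1)}\Big)^2,\qquad\Psi(t)=\frac{1+tq(t)}{1+t}.$$

Since $q(-1)=1$, $\Psi$ is a polynomial of degree $2n$. The trial rule is

$$x^\circ=\tilde x_{k-1}-\Psi(X)W^{-1}\xi(\tilde x_{k-1}).$$

A product with $P$ is a difference of gradients, so a trial costs $2n+1$ evaluations. Moreover,

$$\xi(x^\circ)=-Pq(X)W^{-1}\xi(\tilde x_{k-1}).\tag{13}$$

We claim that, for $0\le t\le\kappa$,

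$$0\le\frac{tq(t)}{\Psi(t)}\le(1-10\lambda)\min\{t,\Lambda\},\qquad0\le t(1+t)q(t)\le2\Lambda\min\{t,\Lambda\}.\tag{14}$$

Indeed, $|\mathcal T(-1)|\ge\frac12\exp\big(2n\sqrt{\Lambda/(2\kappa)}\big)\ge8\kappa^2$. So $t(1+t)q(t)\le1/32$ on $[\Lambda,\kappa]$, which proves (14) there.

All roots of $\mathcal T$ exceed $\Lambda$, and the smallest is at most $\Lambda+2\kappa\sin^2(\pi/(4n))\le2\Lambda$. Factoring $\mathcal T$ therefore gives, on $[0,\Lambda]$,

$$q(t)\le1-\frac{1+t}{3\Lambda}\le1-10\lambda(1+t)\le\frac{1-10\lambda}{1+10\lambda t}.$$

This rearranges to the first bound in (14). The second follows from $q\le1$.

For any $\eta\in(0,1]$, take $R_k=R=W\min\{X,\Lambda\}+\eta I$ and $\chi=2\|W\|\Lambda$. Then $R-\eta I\preceq P\preceq\kappa R$. Together with $\|\nu_k\|\le3S$, this gives (i).

If the trial point becomes the candidate, (13) reads $\xi_k=WXq(X)\Psi(X)^{-1}\nu_k$. By (12) and (14), $|\xi_k|_k^2\le(1-10\lambda)^2\langle R\nu_k,\nu_k\rangle$, which gives (ii).

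After step 2, (11) and (12) give $|\xi_k|_k\le\kappa\vartheta$. Substituting $\xi(\tilde x_{k-1})=\xi_k-(W+P)\nu_k$ in (13), we find

$$\xi(x^\circ)=WX(I+X)q(X)\nu_k-Pq(X)W^{-1}\xi_k.$$

By (12) and (14), the first term has norm at most $2\Lambda\sqrt{\chi\mathcal D_k}$. Since $\|q(X)W^{-1}\|\le1$, the second has norm at most $\kappa^2\vartheta\le\Theta/8$. This proves (iii).

Proposition 4.1 with $\varsigma=0$ now bounds the cost by

$$\mathcal O\Big(\big(K\sqrt{\kappa/\Lambda}+\sqrt\kappa\,\Lambda^5\mathcal L\big)\log2\kappa\Big).$$

The theorem follows with $\Lambda=\min\{\kappa,K^{2/11}\}$. □

**Theorem 4.3.** *Suppose that Assumption 1 holds, $\tau_1,\tau_2>0$ and $\nabla^2f$ is $L_2$-Lipschitz. Run Algorithm 1 until $\|r_k\|\le\rho$, using Algorithm 2 with $\Lambda=\kappa$ and the trial rule*

$$x^\circ=W^{-1}(c_k+\hat e_k-\hat G),\qquad\hat G=G_{k-1}+10\lambda(G_{k-1}-G_{k-2}).$$

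*Then, for every $K$, all but $\mathcal O\big(\kappa^5\mathcal L+\kappa^6L_2d_0\sqrt K\big)$ of the first $K$ iterations use exactly one evaluation. Each of the others uses $\mathcal O(\sqrt\kappa\log2\kappa)$ evaluations.*

*Proof.* A trial evaluates $\nabla f$ only at $x^\circ$. It suffices to verify the hypothesis of Proposition 4.1(c) with $\chi=\kappa$ and $\varsigma=36\beta L_2/\lambda$. Let $\eta\in(0,1]$ with $\eta\ge\varsigma S$, and take

$$R_k=\nabla^2F(\tilde x_{k-1})+\eta I.$$

Let $P$ be any average of Hessians of $F$ at points within $3S$ of $\tilde x_{k-1}$. Then $\|P-\nabla^2F(\tilde x_{k-1})\|\le\lambda\eta/12$, so

$$0\preceq P\preceq\kappa I,\qquad R_k-2\eta I\preceq P\preceq R_k.$$

Together with $R_k\succeq\eta I$ and Proposition 4.1(a), these facts give (i). By (11) and (12), they also give $|\xi_k|_k\le\kappa\vartheta$ after step 2.

Let $k>k_0+1$. There are averages $P$ and $P^-$ of this kind with $G_k-G_{k-1}=P\nu_k$ and $G_{k-1}-G_{k-2}=P^-\nu_{k-1}$. Hence

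$$G_k-\hat G=(1-10\lambda)P\nu_k+10\lambda\big[P(\nu_k-\nu_{k-1})+(P-P^-)\nu_{k-1}\big].$$

We have $|(P-P^-)\nu_{k-1}|_k^2\le\eta S^2$ and $20\lambda\kappa=1/10$. Convexity and (12) now yield

$$|G_k-\hat G|_k^2\le(1-10\lambda)\langle R_k\nu_k,\nu_k\rangle+20\lambda\big(\kappa\|\nu_k-\nu_{k-1}\|^2+\eta S^2\big)\le(1-10\lambda)\mathcal D_k.$$

If $x^\circ$ is the candidate, then $\xi_k=G_k-\hat G$, and (ii) follows. Otherwise, $W(x^\circ-\tilde x_k)=G_k-\hat G-\xi_k$ and $\xi(x^\circ)=\nabla F(x^\circ)-\hat G$. Since $\beta L+1\le\kappa$,

$$\|\xi(x^\circ)\|\le\kappa\|G_k-\hat G\|+\kappa\|\xi_k\|\le\kappa\sqrt{\chi\mathcal D_k}+\Theta/8.$$

This proves (iii). □

**Remark 4.4.** *i) Let $f$ be quadratic, $A=-I$, $B=I$, $d_0\le1$, $L\ge1$ and $\tau_1,\tau_2>0$. Stop when either the pointwise or the ergodic criterion of [1] holds with a small tolerance $\rho$. By [1, Theorem 2.6], this takes $\mathcal O(1/\rho)$ iterations. By Theorems 3.1 and 4.2, the worst-case cost of the best inner solver lies between*

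$$\rho^{-1}+\sqrt L\,\rho^{-5/6}\qquad\text{and}\qquad\rho^{-1}+\sqrt L\,\rho^{-10/11},$$

*up to constants and logarithmic factors. The product bound is $\sqrt L/\rho$.*

*ii) For quadratic $f$, Theorem 4.3 gives the cost $K+\mathcal O(\kappa^{11/2}\mathcal L\log2\kappa)$. The leading term is the least possible under Definition 2.1. The exponent $11/2$ cannot be lowered below $3$. Indeed, if $K$ is a sufficiently small constant multiple of $L^3$ and $L$ is large, Theorem 3.1 forces at least $2K$ evaluations while $\mathcal L=\mathcal O(\log L)$.*

## 5 Conclusions

We studied the inner work of the inexact proximal $\mathcal G$-ADMM with $H=0$, positive tolerances and the solvers of Definition 2.1. For quadratic $f$ and a target residual polynomially small in $K$, the worst-case cost of $K$ iterations lies between $K+\sqrt L\,K^{5/6}$ and $K+\sqrt L\,K^{10/11}$, up to logarithms. Thus memory and a careful choice of errors save a power of $K$, but at most $K^{1/6}$. In long runs with a Lipschitz Hessian, most iterations need only the evaluation that forms $v_k$.

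The two exponents do not match, and the lower bound is proved on the ergodic time scale $K\asymp d_0/\rho$. We have not treated randomized solvers, solvers that query $g$ directly, or upper bounds for functions without a Lipschitz Hessian. The constants in Algorithm 2 were chosen for the proofs, and we make no claim about its numerical performance.

## A Proof of Proposition 2.2

We first record the monotonicity behind the splitting operator of [7]. Consider two iterations of the same run or of different runs, with arbitrary points $\tilde x$. Denote differences by $\Delta$, with $(y,\gamma)$ referring to the pair that enters each iteration. From $\beta A\Delta\tilde x=\Delta u-\beta B\Delta y$ and the monotonicity of $\partial g$,

$$\langle\Delta s,\Delta\tilde\zeta\rangle=\langle\Delta G,\Delta\tilde x\rangle+\beta\langle\Delta\gamma,B\Delta y\rangle\ge\langle\Delta G,\Delta\tilde x\rangle\ge0.\tag{15}$$

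**Proof of (a).** For two points in the same iteration, $\Delta e=\Delta\tilde x+\beta\Delta v$ and $\langle\Delta\tilde x,\beta\Delta v\rangle\ge\|\Delta u\|^2$. Hence $\|\Delta e\|^2\ge\|\beta\Delta v\|^2+2\|\Delta u\|^2\ge\|\Delta s\|^2$.

**Proof of (b).** Apply (15) to iterations $k$ and $k-1$. The second block of $\Delta\tilde\zeta$ is $-\alpha u_{k-1}-\Delta u$, so

$$\langle\beta\Delta v-\Delta G,\Delta\tilde x\rangle\ge\alpha\langle\Delta u,u_{k-1}\rangle+\|\Delta u\|^2\ge\frac\alpha2\big(\|u_k\|^2-\|u_{k-1}\|^2\big).$$

This is (4). Since $\Delta\tilde x=\Delta e-\beta v_k$, we also have

$$2\langle\beta\Delta v,\Delta\tilde x\rangle\le\|\Delta e\|^2-\|\beta v_k\|^2+\|\beta v_{k-1}\|^2,$$

and (5) follows.

**Proof of (c).** Let $\sigma=\max\{\tau_2,\;1-\alpha(2-\alpha-\tau_1)\}<1$. By (2),

$$\|\tilde\zeta_k-\zeta_k\|^2=\|e_k\|^2+\frac{(\alpha-1)^2}\alpha\|u_k\|^2\le\sigma t_k^2.\tag{16}$$

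Apply (15) to iteration $k$ of the two runs. Then

$$\begin{aligned}\|\Delta\zeta_k\|^2-\|\Delta\zeta_{k-1}\|^2&\le\|\Delta\tilde\zeta_k-\Delta\zeta_k\|^2-\|\Delta\tilde\zeta_k-\Delta\zeta_{k-1}\|^2\\&\le(\sqrt\sigma\,t_k+t_k')^2-(t_k-t_k')^2\le-\frac{1-\sigma}2t_k^2+\frac8{1-\sigma}(t_k')^2.\end{aligned}$$

Summation over $k$ proves (c).

**Proof of (d).** The definition of $t_k$ and (16) give the first bound, as well as $\|s_k\|\le2t_k$.

The vectors $\gamma_k-\gamma_{k-1}$ and $\beta B(y_k-y_{k-1})$ have a nonnegative inner product and add up to $-\alpha u_k$. Each therefore has norm at most $\alpha\|u_k\|$, which gives $\|r_k\|\le C\|s_k\|$.

Finally, apply (c) with the second run constant at a solution, so that $t_k'=0$. Since $2\beta\langle\bar y,\bar\gamma\rangle\le\|\bar\gamma+\beta\bar y\|^2/2$, the expression minimized in (3) is at least $(1-\alpha/2)\|\zeta_0-\zeta_0'\|^2$. This proves the last bound. □

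## B Proof of Proposition 4.1

For any point $x$ at iteration $k>k_0$, the pair $(a^+,\delta^+)=(a(x),\delta(x))$ is obtained from $(a,\delta)=(a_{k-1},\delta_{k-1})$ and $\xi=\xi(x)$ by

$$h=2\delta+a,\qquad\delta^+=\delta-\lambda h+\xi,\qquad a^+=a+\lambda\delta^+.\tag{17}$$

**Lemma B.1.** *Let $0<\lambda\le1/200$ and let (17) hold in any inner product space. Put $N=\|a\|^2+\|\delta\|^2$, $V=V(a,\delta)$ and $V^+=V(a^+,\delta^+)$. Then $N\le V\le3N$, and*

$$V^+\le V+2\langle h,\xi\rangle-\lambda\|h\|^2-\frac\lambda2N+10\|\xi\|^2,\tag{18}$$

$$V^+\le\Big(1-\frac\lambda6\Big)V+\frac2\lambda\|\xi\|^2,\qquad\sqrt{V^+}\le\sqrt V+2\|\xi\|.\tag{19}$$

*Proof.* The bounds on $V$ are immediate. With $z=\xi-\lambda h$, expansion gives

$$V^+=V+2\langle h,z\rangle+2\lambda\langle2a+\delta,\delta\rangle+\big[2\lambda\langle2a+\delta,z\rangle+V(\lambda\delta^+,z)\big].$$

The bracket is at most $11\lambda^2N+5\|z\|^2\le61\lambda^2N+10\|\xi\|^2$. Also,

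$$2\langle2a+\delta,\delta\rangle-\|h\|^2=-\|a\|^2-2\|\delta\|^2\le-N.$$

These estimates prove (18). Maximizing $2\langle h,\xi\rangle-\lambda\|h\|^2$ over $h$ gives the first bound in (19).

For the second bound, note that $V^+\le V$ when $\xi=0$. A general $\xi$ adds $(\lambda\xi,\xi)$ to $(a^+,\delta^+)$. The claim follows because $\sqrt{V(\cdot,\cdot)}$ is a norm and $V(\lambda\xi,\xi)\le4\|\xi\|^2$. □

**Proof of Proposition 4.1(a).** Assume inductively that $V(a_{k-1},\delta_{k-1})\le\Theta^2$. By (19), every point with $\|\xi(x)\|\le\lambda\Theta/4$ satisfies $V(a(x),\delta(x))\le\Theta^2$. This applies to the zero of $\xi$, to $\bar x$ and, by (11), to the candidate of step 2. A candidate of step 1 satisfies the same inequality by definition.

For all these points, $\|\delta(x)\|\le\Theta$ and $\|e^k(x)\|\le2\epsilon S$. By (5), $\|s^k(x)\|\le2S+\Theta$. Hence $\|x-\tilde x_{k-1}\|\le\|\delta(x)\|+\|s^k(x)\|\le3S$.

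Put $\tau=\min\{\tau_1/2,\tau_2\}$. Every returned point satisfies $\|e_k\|\le8\epsilon\|s_k\|=\frac25\sqrt\tau\,\|s_k\|$. The right-hand side of (2) is at least

$$\tau\big(\alpha\|u_k\|^2+\|\beta v_k-e_k\|^2\big)\ge\tau(\|s_k\|-\|e_k\|)^2\ge\|e_k\|^2.\qquad\square$$

**Proof of Proposition 4.1(b).** We use the following standard bound [14, Section 2.2]. On a $1$-strongly convex, $\kappa$-smooth function, Nesterov's method started at distance at most $D$ from the minimizer reaches gradient norm $\varepsilon$ in $\mathcal O(\sqrt\kappa\log(2+\kappa D/\varepsilon))$ evaluations.

In step 2, start at $\tilde x_{k-1}$, with $D=3S$ and $\varepsilon=\vartheta$.

In a restart, start at $x_{k-1}$. If $x^+$ is the zero of $e^k$, then $\|x_{k-1}-x^+\|\le D:=\|s^k(x^+)\|$. By Proposition 2.2(a), the restart condition holds once $\|e^k(x)\|\le\epsilon D/2$. If $D=0$, it already holds at the starting point. □

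**Proof of Proposition 4.1(c).** Consider a $(\chi,\eta)$-dissipative epoch with $n$ candidates and $n'$ rejected trials. Let $V_k$ denote $V$ computed with the norm $|\cdot|_k$. Define

$$E_k=\|\nu_k\|^2+\alpha\|u_k\|^2,\qquad\Phi_k=E_k+\lambda V_k(a_k,\delta_k),\qquad N_k=|a_{k-1}|_k^2+|\delta_{k-1}|_k^2.$$

Then $\Phi_{k_0}=S^2$. Substituting $\beta v_k=\delta_k-\nu_k$ and (17) in (4) gives

$$E_k-E_{k-1}+\|\nu_k-\nu_{k-1}\|^2\le2\langle\xi_k-\lambda h-(G_k-G_{k-1}),\nu_k\rangle.$$

Add $\lambda$ times (18), written in the inner product defined by $R_k^{-1}$. By (i), the change of metric satisfies

$$V_k(a_{k-1},\delta_{k-1})-V_{k-1}(a_{k-1},\delta_{k-1})\le\lambda N_k/4.$$

The terms containing $h$ satisfy

$$2\lambda\langle R_k^{-1}h,\xi_k-R_k\nu_k\rangle-\lambda^2|h|_k^2\le|\xi_k|_k^2-2\langle\xi_k,\nu_k\rangle+\langle R_k\nu_k,\nu_k\rangle.$$

Using the last inequality in (i), we arrive at

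$$\Phi_k-\Phi_{k-1}\le(1+10\lambda)|\xi_k|_k^2-\mathcal D_k-\frac{\lambda^2}4N_k+37\eta S^2.\tag{20}$$

For a candidate of step 1, the right-hand side is at most $37\eta S^2$, by (ii). For $k=k_0+1$, it is at most $S^2/2+37\eta S^2$, by (iii).

If a trial is rejected, the second bound in (19) shows that $V(a_{k-1},\delta_{k-1})>\Theta^2/4$ or $\|\xi(x^\circ)\|>\Theta/4$. In the first case $N_k>\Theta^2/(12\chi)$. In the second, (iii) gives $\mathcal D_k>\Theta^2/(256\Lambda^2\chi)$. In both cases,

$$\mathcal D_k+\frac{\lambda^2}4N_k\ge\frac{\lambda^2\Theta^2}{48\chi},\qquad\text{whereas}\qquad(1+10\lambda)|\xi_k|_k^2\le2\kappa^2\vartheta^2\le\frac{\lambda^2\Theta^2}{96\chi}.$$

Summing (20) over the epoch, we obtain

$$0\le E_{k_0+n}\le\Big(\frac32+37\eta n-\frac{\lambda^4\epsilon^2}{96\chi}\,n'\Big)S^2.$$

Call the epoch *rising* if its last candidate has $\|s_k\|>2S$. In that case $E_k\ge(\|s_k\|-\Theta)^2>3S^2$. Letting $\eta$ decrease to $\varsigma S$, we conclude that

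$$n'\le C\chi\Lambda^4(1+\varsigma Sn),\qquad\text{and}\qquad\varsigma Sn\ge1/25\ \text{ if the epoch is rising}.\tag{21}$$

If $\varsigma S\ge1$, both statements hold trivially, since $n'\le n$.

It remains to count the epochs in the first $K$ iterations. Let $S_j$ and $n_j$ be their levels and numbers of candidates. Every point returned in epoch $j$ has $\|s_k\|\ge S_j/4$. Hence, by Proposition 2.2(d),

$$\sum_jS_jn_j\le4\sum_{k\le K}\|s_k\|\le Cd_0\sqrt K.\tag{22}$$

By (21), there are at most $C\varsigma d_0\sqrt K$ rising epochs.

Inequality (5) always gives $(1-\epsilon)S_{j+1}\le(2+2\epsilon)S_j$, so $S_{j+1}\le4S_j$. If a completed epoch is not rising, its last candidate has $\|s_k\|<S_j/4$. Proposition 2.2(a) then gives $(1-\epsilon)S_{j+1}\le(1/4+2\epsilon)S_j$, so $S_{j+1}\le S_j/2$.

Finally, $S_1\le Cd_0$, and every level except possibly the last is at least $\rho/C$. The number of epochs is therefore $\mathcal O(\mathcal L+\varsigma d_0\sqrt K)$. Each epoch contains at most $2+n'$ accurate solves, and (21) and (22) complete the proof. □
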